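# Optimal Dependence on the Window Length in Online Submodular Maximization with Adversarial or Stochastic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online maximization of monotone DR-submodular rewards under a cumulative convex budget constraint. Against the best action that respects the budget on every window of $W$ rounds, Sadeghi, Raut and Fazel obtained $(1-\frac1e)$-regret and constraint violation of order $\sqrt{WT}$. In their setting, we give an algorithm that never exceeds the budget, evaluates one reward gradient per round, and has $(1-\frac1e)$-regret
$$O\Big(\sqrt T+\frac{W^2}{T}\log^2\frac{eT}{W}\Big).$$
This rate, including the logarithm, is optimal among algorithms that make subexponentially many queries. On down-closed domains, a second algorithm has regret $O(\sqrt T)$ for all $W\le cT/\log T$ simultaneously, and the optimal regret for general $W$ is $\Theta(\sqrt T)+Te^{-\Theta(T/W)}$. Both algorithms also handle stochastic constraints and dynamic benchmarks. No bound depends on the dimension.

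## 1 Introduction

In online optimization, a learner acts before seeing the current reward function and is compared with a benchmark chosen in hindsight. In advertising or crowdsourcing, each action also uses up an unpredictable part of a budget. The learner must then decide when to spend as well as what to buy.

A benchmark that may concentrate its spending anywhere in the horizon is too strong to compete with [7]. The usual remedy asks it to respect the budget proportionally on every window of $W$ rounds. Longer windows give a more meaningful comparison, so we ask how the regret must grow with $W$.

For DR-submodular rewards, regret is measured against a $1-\frac1e$ fraction of the benchmark's reward. We show that a learner can reach this fraction while saving some of the resource, and that the savings absorb most or all of the cost of long windows.

### 1.1 Related work

**Online submodular maximization.** Without a budget, Meta-Frank-Wolfe [2] has $(1-\frac1e)$-regret $O(\sqrt T)$. The boosted gradient of Zhang et al. [3] achieves this with one query per round, and [4] develops it into a general reduction to linear rewards. Raising the coefficient by a fixed amount takes exponentially many queries in the worst case [5, 19]. Our estimators modify that of [3]. They exploit the overlap between the current point and the benchmark, which measured continuous greedy [6] uses offline.

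**Online optimization with adversarial constraints.** For convex losses, $W=1$ is treated in [8, 13], and general windows were introduced in [9]. The DR-submodular problem was studied in [10] and by Sadeghi, Raut and Fazel [1], whose main guarantee we improve. Sarkar et al. [14] allow $W=T$ but overspend by a logarithmic factor.

Braverman et al. [11, 12] study finite classes of experts under a hard budget. With a bounded reward-to-cost ratio, [12] obtains the optimal exact regret $O((D+\sqrt T)\sqrt{\log F})$ against $F$ experts whose cumulative spending stays within $D$ of a schedule. Our first price rule adapts their idea of optimizing a comparator and a price jointly in one potential.

| Paper | Setting | Regret | Violation |
|---|---|---|---|
| [10] | linear constraints | $O(\sqrt{WT})$ | $O(W^{1/4}T^{3/4})$ |
| [1] | convex constraints | $O(\sqrt{WT})$ | $O(\sqrt{WT})$ |
| [12] on a net of the domain | time exponential in $n$ | $\tilde O((W+\sqrt T)\sqrt n)$ | $0$ |
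| Algorithm 1 | as in [1] | $O(\sqrt T+\frac{W^2}{T}\log^2\frac{eT}{W})$ | $0$ |
| Algorithm 2 | down-closed domain | $O(\sqrt T+Te^{-cT/W})$ | $0$ |

Table 1: Guarantees for window length $W$ in dimension $n$. The row for [12] bounds exact regret, and the others bound $(1-\frac1e)$-regret.

**Online optimization with stochastic constraints.** Square-root bounds for i.i.d. constraints are known for convex losses [8, 15] and for DR-submodular rewards [1, 16]. Recent work treats both regimes for convex losses without Slater's condition [22]. We enforce the budget with a capped price and a stopping rule, as in [17].

### 1.2 Contributions

- Section 4 presents Algorithm 1. For $W=T^{1-\epsilon}$, it lowers the regret in [1] from $O(T^{1-\epsilon/2})$ to $O(\sqrt T+T^{1-2\epsilon}\log^2T)$ and removes the violation. Its regret is $O(\sqrt T)$ up to $W=T^{3/4}/\log T$. It also applies to non-smooth rewards, with a different exponent.
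- Section 5 presents Algorithm 2 for down-closed domains. Its regret is $O(\sqrt T)$ for every fixed $\epsilon>0$, without knowing $W$.
- Section 6 proves lower bounds. The rates of Algorithm 1 are tight up to constant factors, with or without smoothness. The rate of Algorithm 2 is tight up to constant factors and the constant in the exponent.

As in [1], the per-round budget and the regularity parameters are treated as constants. Our upper bounds display the dependence on them, which we do not claim is optimal. All proofs are in the appendix.

### 1.3 Notations

We write $\alpha=1-\frac1e$. The order $\preceq$, the positive part $[\cdot]_+$, the maximum $\vee$ and the product $\circ$ act coordinatewise. Norms are Euclidean, $\mathcal P_{\mathcal X}$ is projection onto $\mathcal X$, and $\mathbf 1_I$ is the indicator vector of $I$. The symbol $\lesssim$ hides only absolute constants. Finally, $\mathcal D$ is the distribution on $[0,1]$ with density $e^{z-1}/\alpha$.

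## 2 DR-submodular functions

A continuously differentiable function $f$ on a box $[0,\bar x]$ is DR-submodular if $x\preceq y$ implies $\nabla f(x)\succeq\nabla f(y)$. Such a function is concave along non-negative directions. If it is also monotone and $f(0)=0$, then $f(zx)\ge zf(x)$ for $z\in[0,1]$, and
$$f(y)\le f(x\vee y)\le f(x)+\langle\nabla f(x),[y-x]_+\rangle. \tag{1}$$
It is $L$-smooth along non-negative directions if $f(x+d)\ge f(x)+\langle\nabla f(x),d\rangle-\frac L2\|d\|^2$ for $d\succeq0$.

## 3 Problem formulation

In round $t\le T$, the learner plays $x_t\in\mathcal X$ and then observes functions $f_t$ and $h_t$. It earns $f_t(x_t)$ and consumes $h_t(x_t)$ out of a known budget $B_T>0$. Put $\rho=B_T/T$ and $g_t=h_t-\rho$.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^n_+$ is compact and convex, contains $0$, and has diameter at most $R$.

**Assumption 2.** On a box containing $\mathcal X$, each $f_t$ is monotone, DR-submodular, $\beta$-Lipschitz and $L$-smooth along non-negative directions, with $f_t(0)=0$. We allow any $L\in(0,\infty]$.

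**Assumption 3.** Each $h_t$ is monotone and convex, with $h_t(0)=0$ and (sub)gradients of norm at most $\beta$.

These are the assumptions of [1]. We make the box explicit because both analyses evaluate rewards at points such as $x\vee y$.

In Sections 4 and 5 we rescale so that $\beta=R=1$ and $\rho\le1$, first enlarging $\beta$ if necessary. Then $f_t$ and $h_t$ take values in $[0,1]$ on $\mathcal X$.

### 3.1 Motivating applications

A set $\mathcal X$ is *down-closed* if $0\preceq x\preceq y\in\mathcal X$ implies $x\in\mathcal X$. The recommendation, crowdsourcing and welfare examples in [1] use a cube or a cardinality polytope, so both of our algorithms apply to their continuous formulations. Domains that are not down-closed arise when one activity requires a matching amount of another.

### 3.2 Benchmarks

**Total constraint violation.** This is $C_T=\sum_{t=1}^Tg_t(x_t)$.

**Adversarial regret.** The functions are arbitrary and fixed in advance. The regret against a sequence $(y_t)$ in $\mathcal X$ is $\alpha\sum_tf_t(y_t)-\sum_tf_t(x_t)$. The static regret $R^{(A,S)}_{W,T}$ uses the best constant sequence in
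$$\mathcal X_W=\Big\{y\in\mathcal X:\ \sum_{s=t}^{t+W-1}g_s(y)\le0\ \text{ for } 1\le t\le T-W+1\Big\}.$$
The dynamic regret $R^{(A,D)}_T$ uses the best sequence with $g_t(y_t)\le0$ for all $t$ and path length $\sum_t\|y_{t+1}-y_t\|\le P$.

**Stochastic regret.** The rewards are fixed in advance and the $h_t$ are i.i.d. The regret $R^{(S,S)}_T$ uses the best fixed $y$ with $\mathbb E g_t(y)\le0$.

Our algorithms receive $P$, which is set to $0$ when only static benchmarks are of interest. For a failure probability $\delta\in(0,1)$, define
$$\eta=\frac\rho4\sqrt{\frac{1+2P}{T}},\qquad \mathcal E=\frac1\rho\sqrt{T\big(1+P+\ln\tfrac1\delta\big)}.$$

## 4 One optimal algorithm for adversarial or stochastic constraints

Both algorithms follow the same template. A round is *active* if at least one unit of budget remains. In all other rounds the learner plays $0$. We write $\tau$ for the number of active rounds.

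Given a target spending rate $\rho'$, a reward vector $\phi_t$ and a price $\lambda_t$, the iterate starts at $v_1=0$ and moves to
$$v_{t+1}=\mathcal P_{\mathcal X}\Big(v_t+\eta\big(\phi_t-\tfrac{\lambda_t}{\rho'}\nabla h_t(v_t)\big)\Big). \tag{2}$$
Let $\ell_t(y)=h_t(v_t)-\rho'+\langle\nabla h_t(v_t),y-v_t\rangle$. By convexity, $\ell_t(y)\le h_t(y)-\rho'$. The standard analysis of gradient ascent [18] gives the following.

**Lemma 1.** *Suppose $\|\phi_t\|\le2$, $\lambda_t\in[0,1]$ and $\rho'\ge\rho/2$. Every sequence $(y_t)$ in $\mathcal X$ of path length at most $P$ satisfies*
$$\sum_{t\le\tau}\langle\phi_t,y_t-v_t\rangle\le\frac4\rho\sqrt{T(1+2P)}+\frac1{\rho'}\sum_{t\le\tau}\lambda_t\big(\ell_t(y_t)-\ell_t(v_t)\big).$$

**The reward vector.** Algorithm 1 keeps a fraction $\kappa$ of the budget in reserve, so it competes with $(1-\kappa)y$ in place of $y$. The usual analysis charges order $\kappa$ per round for this. We reduce the charge to order $\kappa^2$ by favoring coordinates whose derivative is large relative to their value.

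**Lemma 2.** *Let $0<\kappa\le\frac1{25}$ and $\Gamma=\min\{L,\kappa^{-1/2}\}$. For $f$ as in Assumption 2 and $x\in\mathcal X$, draw $z\sim\mathcal D$ and set*
$$q=\nabla f(zx),\qquad \phi=\alpha\Big(q+25\kappa\,\mathbb 1\{0.1\le z\le0.5\}\,[q-\Gamma x]_+\Big). \tag{3}$$
*There is $\varpi\in[1,1/\alpha]$, depending only on $\kappa$, such that for all $y\in\mathcal X$,*
$$\varpi\big(\alpha f(y)-f(x)\big)\le\langle\mathbb E\phi,(1-\kappa)y-x\rangle+320\,\Gamma\kappa^2.$$

**The price.** Next we show that a reserve of order $W\log(eT/W)$ suffices when $W\ge\sqrt T$. Fix $V\ge W$ and $\lambda_0\in(0,1]$. The price rule stores $M,A\in\mathbb R^{n+1}$ and $Z\in\mathbb R$, all initially zero. On $\{\|u\|\le1\}\times[0,1]$, with $0\ln0=0$, define
$$H(u,\lambda)=\langle M,u\rangle+\lambda\big(Z-\langle A,u\rangle\big)-\frac{V\lambda}2\|u\|^2-6V\lambda\Big(\ln\frac\lambda{\lambda_0}-1\Big).$$
In round $t$ the rule takes three steps.

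1. Output the $\lambda$-component $\lambda_t$ of a maximizer of $H$.
2. Receive $(a_t,b_t)$, and add $\lambda_ta_t$ to $M$, $a_t$ to $A$, and $b_t$ to $Z$.
3. If $W$ divides $t$, replace $(M,A)$ by $(M-\nu A,0)$, where $\nu\in[0,1]$ minimizes the resulting maximum of $H$.

Here $Z$ records the learner's overspending. The term $\langle A,u\rangle$ is the overspending of a candidate benchmark $u$ in the current block of $W$ rounds.

**Lemma 3.** *Suppose $\|a_t\|\le1$ and $|b_t|\le1$. Let $\|u\|\le1$ satisfy $\sum_{t=(j-1)W+1}^{jW}\langle a_t,u\rangle\le0$ whenever $jW\le\tau$. Then*
$$\sum_{t\le\tau}\lambda_t\big(\langle a_t,u\rangle-b_t\big)\le6V\lambda_0+\frac TV-\Big[\sum_{t\le\tau}b_t-6V\ln\frac1{\lambda_0}\Big]_+.$$

**Algorithm 1**

> **Input:** $\mathcal X,T,\rho,L,W,P$.
>
> Set $V=\max\{W,\sqrt T\}$, $\ \lambda_0=\frac V{eT}$, $\ \kappa=\frac{37V}{\rho T}\ln\frac{eT}V$ and $\rho'=(1-\kappa)\rho$.
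>
> If $\kappa>\frac1{25}$, play $0$ throughout. Otherwise, **for** each active round $t$:
>
> 1. Obtain $\lambda_t$ from the price rule and play $x_t=v_t$.
> 2. Compute $\phi_t$ from (3) with $f=f_t$ and $x=x_t$.
> 3. Send $a_t=\frac13\big(\nabla h_t(v_t),\ell_t(0)\big)$ and $b_t=\frac16\ell_t(v_t)$ to the price rule.
> 4. Compute $v_{t+1}$ from (2).

For fixed $\lambda$, the maximum of $H$ over $u$ has a closed form involving $\|M-\lambda A\|$. The price rule therefore needs $O(n)$ arithmetic operations and scalar convex optimization. We take this optimization, like the projection, to be exact.

### 4.1 Performance guarantees

**Theorem 1.** *(**Total constraint violation bound**) Algorithm 1 always has $C_T\le0$.*

**Theorem 2.** *(**Adversarial static regret bound**) With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R^{(A,S)}_{W,T}\lesssim\mathcal E+T\min\{(1+L)\kappa^2,\ \kappa^{3/2}\}. \tag{4}$$

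Write $\chi=\frac WT\ln\frac{eT}W$ and take $P=0$. Integrating over $\delta$ gives
$$\mathbb E R^{(A,S)}_{W,T}=O(\sqrt T+T\chi^2)\ \text{ for smooth rewards},\qquad O(\sqrt T+T\chi^{3/2})\ \text{ for }L=\infty.$$
For example, at $W=T^{3/4}/\log T$ the regret is $O(\sqrt T)$, while [1] gives $\tilde O(T^{7/8})$ for both regret and violation.

**Theorem 3.** *(**Dynamic and stochastic regret bounds**) For any input $W$, each of $R^{(A,D)}_T$ and $R^{(S,S)}_T$ satisfies (4) with probability at least $1-\delta$.*

Thus, for smooth rewards and a given $W\le T^{3/4}/\log T$, one choice of parameters gives static regret $O(\sqrt T)$ and no violation in both regimes.

## 5 Removing the window length: An algorithm for down-closed domains

On a down-closed domain, the learner can save a constant fraction of the budget with no per-round loss in the guarantee. It lowers every coordinate of $v_t$ that exceeds a learned threshold. The threshold vector has norm at most $\rho/2$, so the remaining coordinates consume little.

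Let $c=\rho^2/2$. For $v\in\mathcal X$ and $\omega\succeq0$ with $\|\omega\|\le\rho/2$, define
$$I=\{i:v_i>\omega_i\},\qquad\gamma(z)=zv-\frac{cz^2}8\,v\circ\mathbf 1_I. \tag{5}$$
For $z\sim\mathcal D$, set
$$q=\nabla f(\gamma(z)),\qquad\xi=\frac{\alpha z}2\,q\circ\mathbf 1_I,\qquad\phi=\alpha q-c\xi. \tag{6}$$

**Lemma 4.** *Let $\mathcal X$ be down-closed and $x=\gamma(1)$. For $f,h$ as in Assumptions 2 and 3 and all $y\in\mathcal X$,*
$$h(x)\le\Big(1-\frac c8\Big)h(v)+\frac{c\rho}{16},$$
$$\alpha f(y)-f(x)\le\mathbb E\Big[\langle\phi,y-v\rangle+\big\langle\xi,[cy-\omega]_+-\tfrac c2\omega\big\rangle\Big].$$

**Algorithm 2**

> **Input:** a down-closed $\mathcal X$, $T,\rho,P$ and $V>0$.
>
> Set $\kappa=\rho^2/64$, $\ \rho'=(1+\kappa)\rho$, $\ Z_0=-\kappa\rho T$ and $\omega_1=0$.
>
> **For** each active round $t$:
>
> 1. Set $\lambda_t=\min\{1,e^{Z_{t-1}/V}\}$.
> 2. Form (5) from $(v_t,\omega_t)$ and play $x_t=\gamma(1)$.
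> 3. Compute $\phi_t,\xi_t$ from (6) with $f=f_t$, and $v_{t+1}$ from (2).
> 4. Let $\omega_{t+1}$ be the projection of $\omega_t+\eta\xi_t$ onto the ball of radius $\rho/2$.
> 5. Set $Z_t=Z_{t-1}+h_t(v_t)-\rho'$.

The next lemma controls the threshold term in Lemma 4.

**Lemma 5.** *Every sequence $(y_t)$ in $\mathcal X$ of path length at most $P$ satisfies*
$$\sum_{t\le\tau}\big\langle\xi_t,[cy_t-\omega_t]_+-\tfrac c2\omega_t\big\rangle\le\sqrt{T(1+2P)}.$$

**Theorem 4.** *Algorithm 2 always has $C_T\le0$. Let $W\le\kappa V/2$. Fix a sequence $(y_t)$ in $\mathcal X$ of path length at most $P$ such that $\sum_tg_t(y_t)\le0$ on every window of $W$ rounds. With probability at least $1-\delta$, the regret against $(y_t)$ is*
$$\lesssim\mathcal E+\frac1\rho\Big(\frac TV+Ve^{-\kappa\rho T/V}\Big).$$
*The same bound holds for $R^{(S,S)}_T$. Smoothness is not required.*

This benchmark class contains both adversarial benchmarks of Section 3.2. Two choices of $V$ are of interest.

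- With $T\ge2$ and $V=2\kappa\rho T/\ln T$, the expected regret is $O(\sqrt{T(1+P)})$ for all $W\le\rho^5T/(4096\ln T)$ at once.
- For larger $W$, the choice $V=2W/\kappa$ gives $O\big(\sqrt{T(1+P)}+Te^{-\rho^5T/(8192W)}\big)$.

## 6 Lower bounds

In this section $\beta=1$, $R=3$, $B_T=T/4$ and $1\le W\le T$. The dimension is unrestricted, and algorithms may be randomized.

**Theorem 5.** *(**Down-closed domains**) Suppose an algorithm has $\mathbb EC_T<T/8$ on all instances with a down-closed domain and linear $f_t,h_t$. Then on some such instance,*
$$\mathbb ER^{(A,S)}_{W,T}\ge\max\{\sqrt T/2,\ Te^{-26T/W}\}.$$

By Theorems 4 and 5, regret $O(\sqrt T)$ within the budget is attainable on down-closed domains exactly when $W=O(T/\log T)$.

**Theorem 6.** *(**General domains**) There is an absolute constant $c_0>0$ with the following property. Consider an algorithm that accesses the rewards through value and gradient queries, making $e^{o(n)}$ of them for fixed $T$. Suppose $\mathbb EC_T\le c_0T\chi$ on all instances with $L=1$. Then on some such instance,*
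$$\mathbb ER^{(A,S)}_{W,T}\ge c_0(\sqrt T+T\chi^2).$$
*The same statement holds for $L=\infty$, with $\chi^{3/2}$ in place of $\chi^2$.*

Since $\chi\le1$, the rates of Algorithm 1 are also optimal for the maximum of regret and violation.

## 7 Conclusion

We determined how the window length affects $(1-\frac1e)$-regret in the model of [1]. Square-root regret within the budget is attainable up to $W\asymp T^{3/4}/\log T$ on general domains and up to $W\asymp T/\log T$ on down-closed domains. The first threshold is sharp for algorithms with subexponentially many queries, and the second is sharp for all algorithms. Our numerical constants are large, and the optimal dependence on a vanishing budget rate $\rho$ remains open.

## References

[1] O. Sadeghi, P. Raut, M. Fazel. A single recipe for online submodular maximization with adversarial or stochastic constraints. NeurIPS, 2020.

[2] L. Chen, H. Hassani, A. Karbasi. Online continuous submodular maximization. AISTATS, 2018.

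[3] Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. ICML, 2022.

[4] M. Pedramfar, V. Aggarwal. From linear to linearizable optimization. NeurIPS, 2024.

[5] M. Pedramfar, V. Aggarwal. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.

[6] M. Feldman, J. Naor, R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.

[7] S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. JMLR, 2009.

[8] M. Neely, H. Yu. Online convex optimization with time-varying constraints. arXiv:1702.04783.

[9] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. ICML, 2019.

[10] O. Sadeghi, M. Fazel. Online continuous DR-submodular maximization with long-term budget constraints. AISTATS, 2020.

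[11] M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796.

[12] M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074.

[13] A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.

[14] D. Sarkar, S. Mukhopadhyay, A. Sinha. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992.

[15] H. Yu, M. Neely, X. Wei. Online convex optimization with stochastic constraints. NeurIPS, 2017.

[16] P. Raut, O. Sadeghi, M. Fazel. Online DR-submodular maximization with stochastic cumulative constraints. arXiv:2005.14708.

[17] M. Castiglioni, A. Celli, C. Kroer. Online learning with knapsacks: The best of both worlds. ICML, 2022.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

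[19] J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM Journal on Computing, 2013.

[20] N. Immorlica, K. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. Journal of the ACM, 2022.

[21] S. Balseiro, Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. Management Science, 2019.

[22] K. Yu, J. Lee, D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480.

# Appendix

## A Proof of Lemma 1

Let $d_t=\phi_t-\frac{\lambda_t}{\rho'}\nabla h_t(v_t)$, so that $\|d_t\|\le4/\rho$. Projection is non-expansive, which gives
$$2\eta\langle d_t,y_t-v_t\rangle\le\|v_t-y_t\|^2-\|v_{t+1}-y_t\|^2+\eta^2\|d_t\|^2.$$
Since $v_1=0$, the differences of squares sum to
$$2\langle y_\tau,v_{\tau+1}\rangle-\|v_{\tau+1}\|^2+2\sum_{t=2}^\tau\langle y_{t-1}-y_t,v_t\rangle\le1+2P.$$
Hence
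$$\sum_{t\le\tau}\langle d_t,y_t-v_t\rangle\le\frac{1+2P}{2\eta}+\frac{8\eta T}{\rho^2}=\frac4\rho\sqrt{T(1+2P)}.$$
The lemma follows because $\langle\nabla h_t(v_t),y_t-v_t\rangle=\ell_t(y_t)-\ell_t(v_t)$. ∎

## B Proof of Lemma 2

Write $\varepsilon=25\kappa\le1$, $\varphi(z)=f(zx)$ and $p=[q-\Gamma x]_+$. Then $\varphi'(z)=\langle q,x\rangle$. Fix $w\in\mathcal X$. By (1), for every $z$,
$$f(w)-\varphi(z)\le\langle q,[w-zx]_+\rangle\le\langle q,w\rangle. \tag{7}$$

**The overlap.** Let $r=q-p$, so that $r_i=\min\{q_i,\Gamma x_i\}$. For $z>0$,
$$q_i\min\{w_i,zx_i\}\ge\min\Big\{r_iw_i,\frac{zr_i^2}\Gamma\Big\}\ge\varepsilon r_iw_i-\frac{\varepsilon^2\Gamma w_i^2}{4z}.$$
The last step uses $\varepsilon\le1$ for the first term of the minimum and the AM–GM inequality for the second. Since $[w_i-zx_i]_+=w_i-\min\{w_i,zx_i\}$, the first inequality in (7) gives
$$f(w)-\varphi(z)\le\langle q-\varepsilon r,w\rangle+\frac{\varepsilon^2\Gamma}{4z}.$$
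Adding $\varepsilon$ times (7) and rearranging, we obtain
$$(1+\varepsilon)f(w)\le\varphi(z)+\varphi'(z)+\langle q+\varepsilon p,w-x\rangle+\varepsilon\big(\varphi(z)+\langle p,x\rangle\big)+\frac{\varepsilon^2\Gamma}{4z}. \tag{8}$$

**The favored coordinates.** We claim that for $z<1$,
$$\varphi(z)+\langle p,x\rangle\le(1+z)f(x)+\kappa\Gamma/4. \tag{9}$$
If $\Gamma=\kappa^{-1/2}$, then $\langle p,x\rangle\le\|q\|^2/(4\Gamma)\le\kappa\Gamma/4$. Together with $\varphi(z)\le f(x)$, this gives (9).

If $\Gamma=L$, let $I=\{i:p_i>0\}$. Monotonicity and smoothness give
$$f(x)\ge f\big(zx+(1-z)x\circ\mathbf 1_I\big)\ge\varphi(z)+(1-z)\sum_{i\in I}x_i(q_i-Lx_i)=\varphi(z)+(1-z)\langle p,x\rangle.$$
Using $\varphi(z)\ge zf(x)$, we get
$$\varphi(z)+\langle p,x\rangle\le\frac{f(x)-z\varphi(z)}{1-z}\le(1+z)f(x),$$
which proves (9).

**Integration.** Use (8) and (9) on $[0.1,0.5]$. Elsewhere use $f(w)\le\varphi+\varphi'+\langle q,w-x\rangle$, which is (7). Integrate against $e^{z-1}$ and note that $\int_0^1e^{z-1}(\varphi+\varphi')\,dz=f(x)$. This yields
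$$(\alpha+m_0\varepsilon)f(w)\le(1+m_1\varepsilon)f(x)+\langle\mathbb E\phi,w-x\rangle+m_0\Gamma\Big(\frac{\varepsilon\kappa}4+\frac{5\varepsilon^2}2\Big),$$
where
$$m_0=\int_{0.1}^{0.5}e^{z-1}dz\in(0.1999,0.2),\qquad m_1=\int_{0.1}^{0.5}(1+z)e^{z-1}dz\in(0.2626,0.2627).$$
The last term is at most $320\Gamma\kappa^2$.

Set $\varpi=1+m_1\varepsilon\le1/\alpha$ and $w=(1-\kappa)y$, so that $f(w)\ge(1-\kappa)f(y)$. It remains to check that $(1-\kappa)(\alpha+m_0\varepsilon)\ge\alpha\varpi$. This is equivalent to $25(m_0-\alpha m_1)\ge\alpha+m_0\varepsilon$. The left side exceeds $0.84$ and the right side is below $0.84$. ∎

## C Proof of Lemma 3

**Concavity.** We always have $\|A\|\le W\le V$. For $\lambda>0$, the second derivative of $-H$ in a direction $(d,s)$ is
$$V\lambda\|d\|^2+2s\langle A+Vu,d\rangle+\frac{6Vs^2}\lambda\ \ge\ V\lambda\|d\|^2-4V|s|\,\|d\|+\frac{6Vs^2}\lambda\ \ge\ 2Vs^2.$$
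So $H+V\lambda^2$ is concave, and by continuity this holds on the closed domain. At the start of round $t$ it follows that
$$H(u,\lambda)\le\max H-V(\lambda-\lambda_t)^2\qquad\text{for all }(u,\lambda).$$

**Step 2 of the rule.** This step adds $\lambda_tb_t+(\lambda_t-\lambda)(\langle a_t,u\rangle-b_t)$ to $H(u,\lambda)$. The maximum therefore grows by at most
$$\lambda_tb_t+\max_s\,(2|s|-Vs^2)=\lambda_tb_t+1/V.$$

**Step 3 of the rule.** Let $H^0=H+\lambda\langle A,u\rangle$. It is concave by the computation above with $A=0$. The minimax theorem, followed by the choice $\nu=\lambda$, gives
$$\min_{\nu\in[0,1]}\max_{u,\lambda}\big(H^0-\nu\langle A,u\rangle\big)=\max_{u,\lambda}\min_{\nu\in[0,1]}\big(H^0-\nu\langle A,u\rangle\big)\le\max H.$$
So this step does not increase the maximum.

**Summation.** Initially $\max H=6V\lambda_0$. After round $\tau$, therefore,
$$\max H\le6V\lambda_0+\frac TV+\sum_{t\le\tau}\lambda_tb_t.$$
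For $u$ as in the statement, step 3 never decreases $\langle M,u\rangle$. Hence $\langle M,u\rangle\ge\sum_{t\le\tau}\lambda_t\langle a_t,u\rangle$. Finally,
$$H(u,0)=\langle M,u\rangle,\qquad H(u,1)\ge\langle M,u\rangle+Z-6V\ln(1/\lambda_0).$$
Both values are at most $\max H$, which proves the lemma. ∎

## D Proofs of Theorems 1–3

An active round starts with at least one unit of budget and consumes at most one. Other rounds consume nothing. This proves Theorem 1.

If $\kappa>\frac1{25}$, then (4) holds because the regret is at most $T$. Assume $\kappa\le\frac1{25}$. Let $(y_t)$ be the benchmark under consideration, let $\mathrm{Reg}$ be the regret against it, and put $y'_t=(1-\kappa)y_t$. Convexity and $h_t(0)=0$ give
$$\ell_t(y'_t)\le h_t(y'_t)-\rho'\le(1-\kappa)g_t(y_t). \tag{10}$$

By Lemma 2 and $\varpi\alpha\le1$,
$$\varpi\,\mathrm{Reg}\le\sum_{t\le\tau}\langle\bar\phi_t,y'_t-v_t\rangle+320\Gamma\kappa^2T+(T-\tau),$$
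where $\bar\phi_t$ is the mean of $\phi_t$ over the draw of $z$ in round $t$.

The benchmark is deterministic, $\|\phi_t\|\le2$, and the event $\{t\le\tau\}$ is determined before round $t$. By the Azuma–Hoeffding inequality, replacing $\bar\phi_t$ with $\phi_t$ costs $\lesssim\mathcal E$ with probability at least $1-\delta/2$. Lemma 1 then gives, for an absolute constant $C$,
$$\varpi\,\mathrm{Reg}\le C\mathcal E+320\Gamma\kappa^2T+(T-\tau)+\frac1{\rho'}\sum_{t\le\tau}\lambda_t\big(\ell_t(y'_t)-\ell_t(v_t)\big). \tag{11}$$

If $\tau<T$, then more than $\rho T-1$ units have been consumed. By the choice of $\kappa$,
$$\sum_{t\le\tau}\ell_t(v_t)>\rho'(T-\tau)+\kappa\rho T-1\ge\rho'(T-\tau)+36V\ln(1/\lambda_0).$$
Also $|\ell_t(0)|\le2$, so $\|a_t\|\le1$, and clearly $|b_t|\le1$. Whether or not $\tau=T$, every $u$ allowed in Lemma 3 therefore satisfies
$$\sum_{t\le\tau}\lambda_t\big(6\langle a_t,u\rangle-\ell_t(v_t)\big)\le36V\lambda_0+\frac{6T}V-\rho'(T-\tau). \tag{12}$$

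We choose $u$ according to the benchmark.

- *Adversarial static.* Take $u=\frac12(y'_1,1)$. Then $6\langle a_t,u\rangle=\ell_t(y'_t)$, and the block sums are non-positive by (10).
- *Adversarial dynamic.* Take $u=0$. By (10), $\ell_t(y'_t)\le0$ for every $t$.
- *Stochastic.* Take $u=0$. Both $\lambda_t$ and $\{t\le\tau\}$ are determined before $h_t$ is drawn. The partial sums of $\mathbb 1\{t\le\tau\}\lambda_tg_t(y_t)$ thus form a supermartingale with increments in $[-1,1]$. By (10) and Azuma–Hoeffding, $\frac1{\rho'}\sum_{t\le\tau}\lambda_t\ell_t(y'_t)\lesssim\mathcal E$ with probability at least $1-\delta/2$.

In each case, substituting (12) into (11) cancels $T-\tau$. Moreover $T/(\rho'V)\lesssim\mathcal E$ and $V\lambda_0/\rho'\lesssim\kappa^2T$. Since $\varpi\ge1$, we obtain $\mathrm{Reg}\lesssim\mathcal E+(1+\Gamma)\kappa^2T$, which implies (4). ∎

## E Proof of Lemma 4

Let $v'=v-v\circ\mathbf 1_I$. The point $v'$ and all points $\gamma(z)$ lie between $0$ and $v$, and hence in $\mathcal X$. Since $v'\preceq\omega$, we have $h(v')\le\rho/2$. The first claim follows from convexity and $x=(1-\frac c8)v+\frac c8v'$.

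For $i\notin I$, we have $[y_i-\gamma_i]_+-\gamma_i'\le y_i-v_i$. For $i\in I$, we have $\gamma_i(z)\ge z\omega_i/2$, so
$$\min\{y_i,\gamma_i\}\ge\frac z2\min\{cy_i,\omega_i\}=\frac z2\big(cy_i-[cy_i-\omega_i]_+\big).$$
Using $\gamma_i'=(1-\frac{cz}4)v_i$ and $v_i>\omega_i$, we get
$$[y_i-\gamma_i]_+-\gamma_i'\le\Big(1-\frac{cz}2\Big)(y_i-v_i)+\frac z2\Big([cy_i-\omega_i]_+-\frac c2\omega_i\Big).$$
Multiply these inequalities by $\alpha q_i\ge0$, sum over $i$, and apply (1):
$$\alpha\Big(f(y)-f(\gamma(z))-\frac{d}{dz}f(\gamma(z))\Big)\le\langle\phi,y-v\rangle+\big\langle\xi,[cy-\omega]_+-\tfrac c2\omega\big\rangle.$$
Under $z\sim\mathcal D$, the left side has mean $\alpha f(y)-\big[e^{z-1}f(\gamma(z))\big]_0^1=\alpha f(y)-f(x)$. ∎

## F Proof of Lemma 5

Let $\Psi(y,\omega)=\frac12\|[cy-\omega]_+\|^2$. Its gradient in $\omega$ is $-[cy-\omega]_+$, which is $1$-Lipschitz. Put $\tilde\omega=\omega_t+\eta\xi_t\succeq0$. Since $\|\xi_t\|\le1$,
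$$\Psi(y_t,\tilde\omega)\le\Psi(y_t,\omega_t)-\eta\langle\xi_t,[cy_t-\omega_t]_+\rangle+\eta^2/2.$$

The projection is $\omega_{t+1}=e^{-\sigma}\tilde\omega$. The squared radius of the ball is $\rho^2/4=c/2$, so
$$\sigma=\frac12\Big[\ln\frac{\|\tilde\omega\|^2}{c/2}\Big]_+\le\frac{2\eta\langle\xi_t,\omega_t\rangle+\eta^2}c.$$
Along the curve $\omega(s)=e^{-s}\tilde\omega$,
$$\frac d{ds}\Psi(y_t,\omega(s))=\sum_i\omega_i(s)\,[cy_{t,i}-\omega_i(s)]_+\le\frac{c^2}4\|y_t\|^2\le\frac{c^2}4.$$
The projection thus raises $\Psi$ by at most $c^2\sigma/4$. Combining these estimates gives
$$\eta\big\langle\xi_t,[cy_t-\omega_t]_+-\tfrac c2\omega_t\big\rangle\le\Psi(y_t,\omega_t)-\Psi(y_t,\omega_{t+1})+\eta^2.$$
For $\omega\succeq0$, the function $\Psi(\cdot,\omega)$ is $c^2$-Lipschitz on $\mathcal X$ and takes values in $[0,c^2/2]$. Summing over $t$ bounds the expression in the lemma by
$$\frac{c^2(1+2P)}{2\eta}+\eta T\le\sqrt{T(1+2P)}.\qquad∎$$

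## G Proof of Theorem 4

The budget is respected for the same reason as in Theorem 1.

The random variable inside the expectation in Lemma 4 is bounded by $3$ in absolute value. Apply Lemma 4, the Azuma–Hoeffding inequality, and Lemmas 1 and 5. With probability at least $1-\delta/2$,
$$\mathrm{Reg}\le C\mathcal E+(T-\tau)+\frac1{\rho'}\sum_{t\le\tau}\lambda_t\big(h_t(y_t)-\rho'\big)-\frac1{\rho'}\sum_{t\le\tau}\lambda_t(Z_t-Z_{t-1}). \tag{13}$$

**The learner's spending.** We use an exponential potential, as in [13, 14]. Let $\Phi(Z)=Ve^{Z/V}$ for $Z\le0$, and $\Phi(Z)=V+Z$ otherwise. Then $\Phi(Z)\ge[Z]_+$, the derivative $\Phi'$ is $\frac1V$-Lipschitz, and $\lambda_t=\Phi'(Z_{t-1})$. Since $|Z_t-Z_{t-1}|\le\frac{65}{64}$,
$$-\sum_{t\le\tau}\lambda_t(Z_t-Z_{t-1})\le V\lambda_1+\frac TV-[Z_\tau]_+.$$

Suppose $\tau<T$. Since $c/8=4\kappa$, Lemma 4 gives
$$(1-4\kappa)\sum_{t\le\tau}h_t(v_t)\ge\rho T-1-2\kappa\rho T,\qquad\text{so}\qquad\sum_{t\le\tau}h_t(v_t)\ge(1+2\kappa)\rho T-2.$$
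Hence $[Z_\tau]_+\ge\rho'(T-\tau)-2$. This also holds when $\tau=T$, and it cancels $T-\tau$ in (13).

**The benchmark's spending.** Within $W$ consecutive rounds, prices differ by a factor of at most $\exp(\frac{65W}{64V})\le1+\kappa$. On any window $Q\subseteq\{1,\dots,\tau\}$ of length $W$, non-negativity of $h_t$ gives
$$\sum_{t\in Q}\lambda_th_t(y_t)\le\rho W\max_{t\in Q}\lambda_t\le\rho'\sum_{t\in Q}\lambda_t.$$
Tile the active rounds with such windows, working backward from $\tau$. Fewer than $W$ initial rounds remain, and they contribute at most $W(1+\kappa)\lambda_1\le V\lambda_1$. The first sum in (13) is therefore at most $V\lambda_1$.

In the stochastic setting, that sum is at most $\sum_{t\le\tau}\lambda_tg_t(y_t)$. As in Appendix D, this is $\lesssim\rho\mathcal E$ with probability at least $1-\delta/2$.

Substituting these bounds and $\lambda_1=e^{-\kappa\rho T/V}$ into (13) proves the theorem. ∎

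## H Proof of Theorem 5

**The square-root term.** Let $\mathcal X$ be the non-negative part of the unit ball in $\mathbb R^{T\times m}$, with $m=100T$. Take $h_t=0$ and $f_t(x)=x_{t,i_t}$, where the $i_t$ are independent and uniform in $\{1,\dots,m\}$. The best fixed action earns $\sqrt T$. The learner earns at most $T/\sqrt m=\sqrt T/10$ in expectation. Some choice of the $i_t$ thus gives expected regret at least $\sqrt T/2$. This proves the theorem for $W<4$.

**The exponential term.** We use increasing rewards that may stop at any time, following [20, 21]. Let $W\ge4$, $D=\lfloor W/4\rfloor\ge W/8$ and $J=\lfloor T/D\rfloor$. The domain is $\{s\in\mathbb R^J_+:\sum_is_i\le1\}$.

There are $J$ consecutive stages of $D$ rounds, and any remaining rounds have $f_t=h_t=0$. In stage $i$, the consumption is $s_i$. In instance $j\in\{1,\dots,J\}$, the reward in stage $i$ is $10^{i-J}s_i$ for $i\le j$ and $0$ for $i>j$.

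Let $\bar s_j$ be the expected average of $s_j$ played during stage $j$ of instance $J$. It is the same in instance $j$, because the two instances agree through that stage.

The unit vector $e_j$ consumes $D\le W/4$ in total, so it lies in $\mathcal X_W$. All earlier stages together pay at most $10^{j-J}D/9$. The expected regret in instance $j$ is therefore at least
$$10^{j-J}D\big(\alpha-\tfrac19-\bar s_j\big),\qquad\text{where }\alpha-\tfrac19>0.52. \tag{14}$$

If every instance had expected regret at most $10^{-J}D/50$, then every $\bar s_j$ would be at least $\frac12$. The expected consumption in instance $J$ would be at least $JD/2\ge3T/8$, contradicting $\mathbb EC_T<T/8$. So some instance has expected regret at least
$$10^{-8T/W}W/400\ge Te^{-26T/W}.\qquad∎$$

## I Lemma 6

The following is a version of Vondrák's symmetry-gap construction [19], with the derivative bounds that we need. For $u\in[0,1]^N$, write $S=\sum_ju_j$ and $r(u)=\|u-\frac SN\mathbf 1\|$.

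**Lemma 6.** *For every integer $N\ge2$, there are $r_0>0$ and a smooth function $F$ on $[0,1]^N$ such that*
$$F(0)=0,\qquad F(e_1)\ge1,\qquad0\le\partial_jF\le2,\qquad-2\le\partial_{ij}F\le0.$$
*Moreover, $F(u)=\bar F(S)$ whenever $r(u)<r_0$, where $\bar F(S)\le\alpha-\frac{1-S}e+\frac2N$ for $S\in[0,1]$.*

*Proof.* Let $F_0=1-\prod_j(1-u_j)$ and $F_1=1-(1-S/N)^N$. Both have first partial derivatives in $[0,1]$ and second partial derivatives in $[-1,0]$. The difference $\Delta=F_0-F_1$ and its gradient vanish where $r=0$. By Taylor's theorem, $|\Delta|\le C_Nr^2$ and $\|\nabla\Delta\|\le C_Nr$, where $C_N$ denotes constants depending only on $N$.

Fix a smooth $\vartheta_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $\sigma\in(0,1)$, let $\vartheta(u)=\vartheta_0(\sigma\ln(2r(u)))$, extended by $0$ where $r=0$. Then $\vartheta=0$ for $r\le r_0:=e^{-1/\sigma}/2$, and $\vartheta(e_1)=1$. Also
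$$\|\nabla\vartheta\|\le C_N\sigma/r,\qquad\|\nabla^2\vartheta\|\le C_N\sigma/r^2.$$
By the product rule, each first or second partial derivative of $F_1+\vartheta\Delta$ is within $C_N\sigma$ of a convex combination of the corresponding derivatives of $F_0$ and $F_1$.

Choose $\sigma$ so that this error is at most $\varepsilon=\frac1{N(N+1)}$, and set
$$F=F_1+\vartheta\Delta+\varepsilon\big((N+1)S-S^2/2\big).$$
The last term has first partial derivatives in $[\varepsilon,\frac1N]$ and second partial derivatives equal to $-\varepsilon$. This gives the derivative bounds. The values at $0$ and $e_1$ are immediate.

For $r<r_0$, $F$ depends only on $S$. For $S\le1$, we have $(1-S/N)^N\ge e^{-S}(1-S^2/N)$ and $e^{-S}\ge(2-S)/e$. Hence
$$\bar F(S)\le1-e^{-S}+\frac2N\le\alpha-\frac{1-S}e+\frac2N.\qquad∎$$

## J Proof of Theorem 6

Theorem 5 supplies the $\sqrt T$ term. It also covers the case $W<4$ and the case where $T/W$ is bounded by an absolute constant. We may therefore assume $W\ge4$ and $J:=\lfloor\frac13\log_{10}(T/W)\rfloor\ge32$. Define
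$$D=\lfloor W/4\rfloor,\qquad k=JD/T,\qquad N=\lceil36/k\rceil,\qquad T_1=T-W-JD.$$
Then $k=\Theta(\chi)$ and $T_1>0$. Set $\mu=\frac1{2N}$ if $L=1$, and $\mu=\frac1{2\sqrt N}$ if $L=\infty$.

**The instances.** An action is a triple $(x_0,x,s)$ satisfying
$$x\in[0,m^{-1/2}]^{m\times N},\qquad x_0=m^{-1/2}\sum_{i,j}x_{ij}\le1,\qquad s\in\mathbb R_+^J,\quad\sum_js_j\le1.$$
The integer $m$ is chosen below. This domain is convex and contains $0$. Since $\|x\|\le1$, its diameter is at most $\sqrt5$.

Draw independent uniform permutations $\pi_1,\dots,\pi_m$ of $\{1,\dots,N\}$, and let $u_j(x)=m^{-1/2}\sum_ix_{i,\pi_i(j)}$. The map $x\mapsto u(x)$ has non-negative orthonormal rows. By Lemma 6, the function $\mu F(u(x))$ is monotone and DR-submodular. Its gradient norm is at most $2\mu\sqrt N\le1$, and its smoothness constant is at most $2\mu N\le L$.

The horizon has three parts.

1. The first $T_1$ rounds have reward $\mu F(u(x))$ and consumption $x_0/4$.
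2. The next $W$ rounds have no reward or consumption.
3. The final $JD$ rounds form $J$ stages as in Appendix H. In instance $j\in\{0,\dots,J\}$, the rewards stop after stage $j$.

Consider the action with $u(x)=e_1$, $x_0=1$ and $s=e_j$, taking $s=0$ when $j=0$. No window meets both the first and third parts, so this action lies in $\mathcal X_W$. It earns at least $\mu T_1$ in the first part.

**The permutations stay hidden.** For a fixed $x$ in the box, $u_j(x)$ is an average of $m$ independent variables in $[0,1]$, with mean $S/N$. Here $S$ does not depend on the permutations. Hoeffding's inequality gives
$$\Pr[r(u(x))\ge r_0]\le2Ne^{-2mr_0^2/N}.$$

Run the algorithm through the first part with the reward $\mu\bar F(S)$ instead. Its $e^{o(n)}$ queried and played points are independent of the permutations. For large $m$, all of them satisfy $r<r_0$ with probability at least $1-\frac1{2N}$. On that event the true run coincides with this one.

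Let $\Sigma\ge0$ be the expected sum of $1-x_0$ over the first part of the true run. All expectations now include the permutations. On the domain, $S=x_0$ and $F\le2$. The learner's expected reward in the first part is therefore at most
$$\mu\Big(\alpha T_1-\frac\Sigma e+\frac{3T}N\Big)\le\mu\Big(\alpha T_1-\frac\Sigma e+\frac{JD}{12}\Big). \tag{15}$$

**The learner cannot save enough.** Suppose every instance has expected regret at most $\mu JD/12$. Instance $0$ and (15) give
$$\Sigma\le eJD/6<JD/2.$$
For $j\ge1$, (14) and (15) give
$$10^{j-J}\big(\alpha-\tfrac19-\bar s_j\big)\le\mu J/6.$$
We have $\mu\le\sqrt k/12$, $k\le J10^{-3J}/4$ and $J^3\le10^J$. Hence $\mu J\le10^{-J}/24$, and so $\bar s_j\ge\frac12$ for every $j\ge1$.

Since $W\le8D\le JD/4$, the expected violation in instance $J$ is at least
$$\frac{T_1-\Sigma}4+\frac{JD}2-\frac T4=\frac{JD-W-\Sigma}4>\frac{JD}{16}=\frac{kT}{16}.$$
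For a small enough $c_0$, this contradicts $\mathbb EC_T\le c_0T\chi$.

Some instance therefore has expected regret greater than $\mu kT/12$. This is $\Omega(T\chi^2)$ when $L=1$ and $\Omega(T\chi^{3/2})$ when $L=\infty$. ∎
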